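\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\tz}{\tilde{\mathbf{z}}}

\title{Rotating the Moment Factor: A Short Proof of the Tight Error Bound for Prescriptive PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of He and Mak that expresses, through two conic programs, the worst-case expected error of projecting the data of a two-stage stochastic program. We give a short proof based on one observation: a small rotation turns any factor of the moment matrix into a distribution with exactly the prescribed moments and almost the same objective value. This removes the case analysis, the approximating sequence of recourse solutions and the imported limiting argument of the original proof. The statement itself needs a correction. Its first program is exact as printed, but its second is unbounded whenever the recourse cost vector is nonzero. We replace the second by a program of the same size over the same cone, and prove both halves at once, for every feasible pair of moments.
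\end{abstract}

\section{Introduction}

High-dimensional data are often compressed before they enter a planning model. The compression changes the expected cost that the model reports, and a planner who trusts only two moments of the data will want to know how large the change can be. He and Mak \cite{HM} address this question in their work on prescriptive principal component analysis (PCA). Their Theorem~1 equates the worst-case error with the larger of two conic optimal values, one for overestimating the recourse cost and one for underestimating it.

The proof in \cite{HM} factors an optimal matrix and reads the columns of the factor as scenarios. A column with first entry zero carries variance but no probability, and most of the proof is devoted to such columns. Their dual components are shown to vanish, and they are turned into rare, large realizations of the data and of all recourse variables. The moments of these random vectors are correct only asymptotically, and their limit distribution can have too little variance. A further limiting argument, cited from \cite{NTZ}, is used to return to the prescribed moments.

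This paper has three aims. First, we settle what the theorem should say. It is false as printed, because the underestimation program cannot be obtained by negating the objective of the overestimation program. Second, we give a simpler proof. Weak duality eliminates the recourse variables from every column, whatever its first entry. What remains is a factor of the given moment matrix, and a small rotation makes its first row positive without changing any moment. Third, we illustrate the correction and the rotation on a two-dimensional instance. The complete proof of the theorem consists of Proposition~\ref{prop:columns} and Appendix~\ref{app}.

\subsection{Related Literature}
We draw on conic optimization and on the theory of moments.

\emph{Completely Positive Formulations.}
The column-by-column analysis of completely positive matrices goes back to Burer \cite{Burer}. Natarajan, Teo and Zheng \cite{NTZ} adapted it to moment bounds, and the proof in \cite{HM}, which is the only earlier proof of this result that we know, follows \cite{NTZ} and \cite{Kong}. Related exactness results cover reduced semidefinite programs \cite{NT}, Wasserstein balls \cite{HK} and maxima of random quadratics \cite{UPN}. Our Proposition~\ref{prop:columns} belongs to this line of work and is not new in substance. Its sum-of-squares argument is used for two of the constraints in Lemma~2 of \cite{HM}, and the aggregation of linear constraints into a single quadratic one appears in \cite{AKK,Lieder}. We depart from \cite{HM} in the steps that come after it.

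\emph{Atomic Measures and Matrix Factors.}
That finitely many expectations can be matched by a finitely supported distribution is a classical result of Richter \cite{Richter}; see also \cite{BT}. We include the standard short proof. Rotating the columns of a factor is also a familiar device, notably in the rank-one decompositions of Sturm and Zhang \cite{SZ}. Atomic solutions of the quadratic moment problem are studied by Fialkow and Nie \cite{FN}. Our contribution is to use a rotation close to the identity, after the recourse variables have been eliminated, in place of the limiting constructions in \cite{HM}.

\section{Worst-Case Error of a Low-Rank Projection}

Let $\mb A\in\R^{n\times m}$ have columns $\mb a_1,\dots,\mb a_m$, and let $\mb b\in\R^m$. As in \cite{HM}, recourse is complete, meaning that $\mb A\mb y\ge\mb z$ is solvable for every $\mb z$, and the set $\mb P=\{\mb w\ge0:\mb A^T\mb w=\mb b\}$ is nonempty. By linear programming duality, the recourse cost
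\begin{equation}\label{eq:h}
h(\mb z)=\min\{\mb b^T\mb y:\mb A\mb y\ge\mb z\}=\max\{\mb w^T\mb z:\mb w\in\mb P\}
\end{equation}
is finite, convex and positively homogeneous. In particular, it is continuous.

We write $\tz\sim(\bm\mu,\bm\Sigma)$ if $\tz$ is a random vector in $\R^n$ with $\E[\tz]=\bm\mu$ and $\E[\tz\tz^T]=\bm\Sigma$. This is the meaning of $\bm\Sigma$ in the programs and the proof of \cite{HM}, although it is called a covariance matrix there. For a prescribed covariance $\mb C$, take $\bm\Sigma=\mb C+\bm\mu\bm\mu^T$. We assume only that some such $\tz$ exists, so the matrix
\[
\bm\Omega=\begin{pmatrix}1&\bm\mu^T\\ \bm\mu&\bm\Sigma\end{pmatrix}\succeq0
\]
may be singular. Given $\mb V\in\R^{n\times k}$, the quantity of interest is
\[
Z_P=\sup_{\tz\sim(\bm\mu,\bm\Sigma)}\bigl|\E[H(\tz)]\bigr|,
\qquad H(\mb z)=h(\mb V\mb V^T\mb z)-h(\mb z).
\]

Let $\mathcal K$ be the convex cone of finite sums $\sum_l\mb v_l\mb v_l^T$ whose \emph{columns} satisfy
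\[
\mb v_l=(t_l,\mb z_l,\mb w_l,\mb y_l,\mb s_l)\in\R_+\times\R^n\times\R^n_+\times\R^m\times\R^n_+.
\]
For $\mb F,\mb G\in\R^{n\times n}$, and with $\langle\cdot,\cdot\rangle$ the trace inner product, define
\begin{equation}\label{eq:C}
\begin{aligned}
Z_C(\mb F,\mb G)=\sup\quad&\langle\mb F,\mb Y_w\rangle-\mb b^T\mb p_y\\
\text{s.t.}\quad&\mb a_i^T\mb p_w=b_i,\quad \mb a_i^T\mb X_w\mb a_i=b_i^2,\qquad i=1,\dots,m,\\
&\langle\mb A^T\mb A,\mb X_y\rangle=\langle\mb A^T,\mb Y_y\mb G^T+\mb Z_{sy}^T\rangle,\\
&\langle\mb A^T\mb A,\mb X_y\rangle=\langle\mb I,\mb X_s+2\mb Y_s\mb G^T+\mb G\bm\Sigma\mb G^T\rangle,\\
&\mb M=\begin{pmatrix}
1&\bm\mu^T&\mb p_w^T&\mb p_y^T&\mb p_s^T\\
\bm\mu&\bm\Sigma&\mb Y_w^T&\mb Y_y^T&\mb Y_s^T\\
\mb p_w&\mb Y_w&\mb X_w&\mb Z_{yw}^T&\mb Z_{sw}^T\\
\mb p_y&\mb Y_y&\mb Z_{yw}&\mb X_y&\mb Z_{sy}^T\\
\mb p_s&\mb Y_s&\mb Z_{sw}&\mb Z_{sy}&\mb X_s
\end{pmatrix}\in\mathcal K.
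\end{aligned}
\end{equation}
The program $Z_C^+$ of \cite{HM} is precisely $Z_C(\mb V\mb V^T,\mb I)$. Their $Z_C^-$ maximizes the negative of its objective over the same feasible set, and their Theorem~1 asserts that $Z_P=\max\{Z_C^+,Z_C^-\}$.

The constraints of \eqref{eq:C} are easiest to read one column at a time.

\begin{proposition}\label{prop:columns}
Let $\mb M=\sum_l\mb v_l\mb v_l^T\in\mathcal K$ have upper left block $\bm\Omega$. Then $\mb M$ is feasible in \eqref{eq:C} if and only if
\begin{equation}\label{eq:col}
\mb A^T\mb w_l=t_l\mb b\quad\text{and}\quad\mb A\mb y_l=\mb G\mb z_l+\mb s_l\qquad\text{for all }l.
\end{equation}
\end{proposition}
\begin{proof}
Put $\mb r_l=\mb G\mb z_l+\mb s_l$. The linear constraints of \eqref{eq:C} read
\[
\sum_lt_l\,\mb a_i^T\mb w_l=b_i,\qquad
\sum_l(\mb a_i^T\mb w_l)^2=b_i^2,\qquad
\sum_l\|\mb A\mb y_l\|^2=\sum_l\mb r_l^T\mb A\mb y_l=\sum_l\|\mb r_l\|^2.
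\]
Since $\sum_lt_l^2=1$, they follow from \eqref{eq:col} by substitution. Conversely, they give $\sum_l(\mb a_i^T\mb w_l-t_lb_i)^2=0$ and $\sum_l\|\mb A\mb y_l-\mb r_l\|^2=0$ when the squares are expanded.
\end{proof}

We call a matrix $\mb U$ with finitely many columns $(t_l,\mb z_l)\in\R_+\times\R^n$ a \emph{factor} if $\mb U\mb U^T=\bm\Omega$. Factors exist: take a square root of $\bm\Omega$ and negate the columns with negative first entry. By Proposition~\ref{prop:columns}, the feasible matrices of \eqref{eq:C} arise exactly by extending the columns of a factor so that \eqref{eq:col} holds.

\subsection{The Limitation of Negating the Objective}

The constraints force $\mb y_l$ to be feasible, and only the sign of the objective pushes it towards optimality. When that sign is reversed, wasteful recourse decisions are rewarded.

\begin{proposition}\label{prop:false}
If $\mb b\ne\mb 0$, then $Z_P<\infty$ but $Z_C^-=+\infty$. If $\mb b=\mb 0$, then $Z_P=Z_C^+=Z_C^-=0$.
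\end{proposition}
\begin{proof}
Continuity and homogeneity give $|H(\mb z)|\le\kappa\|\mb z\|$ for some $\kappa$, so $Z_P\le\kappa\sqrt{\operatorname{tr}\bm\Sigma}$. By complete recourse there is $\mb d$ with $\mb A\mb d\ge\mb 1$. Fix $\mb w\in\mb P$ and $\lambda\ge0$, and extend any factor by
\[
\mb w_l=t_l\mb w,\qquad\mb y_l=(\|\mb z_l\|+\lambda t_l)\mb d,\qquad\mb s_l=\mb A\mb y_l-\mb z_l\ge0.
\]
This satisfies \eqref{eq:col} with $\mb G=\mb I$. The block $\mb Y_w$ does not depend on $\lambda$, whereas $\mb b^T\mb p_y$ is affine in $\lambda$ with slope $\mb b^T\mb d=\mb w^T\mb A\mb d\ge\mb w^T\mb 1$. If $\mb b\ne\mb 0$, then $\mb w\ne\mb 0$, so the slope is positive and $Z_C^-=+\infty$.

If $\mb b=\mb 0$, the same inequality shows that $\mb P=\{\mb 0\}$. Hence $h\equiv0$, and \eqref{eq:col} forces every $\mb w_l$ to vanish, so both objectives are zero.
\end{proof}

The printed identity therefore holds only in the trivial case. To bound underestimation, one must exchange the roles of the original and the projected data, as we do in Theorem~\ref{thm}.

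\subsection{Moment Bounds via Factors}

A factor with positive first row describes a distribution, namely the one that puts mass $t_l^2$ at $\mb z_l/t_l$. Every factor can be rotated into one of this kind by an arbitrarily small angle. This leads to the following formula, in which the recourse problem plays no part.

\begin{proposition}\label{prop:factor}
If $f:\R^n\to\R$ is continuous and $f(\lambda\mb z)=\lambda f(\mb z)$ for all $\lambda\ge0$, then
\[
\sup_{\tz\sim(\bm\mu,\bm\Sigma)}\E[f(\tz)]=\max_{\text{factors }\mb U}\Phi(\mb U),
\qquad\text{where }\Phi(\mb U)=\sum_lt_lf(\mb z_l).
\]
\end{proposition}

\subsection{Exact Conic Bound}

For $f(\mb z)=h(\mb F\mb z)-h(\mb G\mb z)$, the best extension of a factor $\mb U$ has objective value $\Phi(\mb U)$ in \eqref{eq:C}. Proposition~\ref{prop:factor} then gives the theorem of He and Mak in corrected form.

\begin{theorem}\label{thm}
For all $\mb F,\mb G\in\R^{n\times n}$, the supremum in \eqref{eq:C} is attained, and
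\begin{equation}\label{eq:main}
Z_C(\mb F,\mb G)=\sup_{\tz\sim(\bm\mu,\bm\Sigma)}\E\bigl[h(\mb F\tz)-h(\mb G\tz)\bigr].
\end{equation}
In particular, with $Z_C^+=Z_C(\mb V\mb V^T,\mb I)$ as in \cite{HM} and $\widehat Z_C^-=Z_C(\mb I,\mb V\mb V^T)$,
\[
\sup_{\tz\sim(\bm\mu,\bm\Sigma)}\E[H(\tz)]=Z_C^+,\qquad
\sup_{\tz\sim(\bm\mu,\bm\Sigma)}\E[-H(\tz)]=\widehat Z_C^-,\qquad
Z_P=\max\{Z_C^+,\widehat Z_C^-\}.
\]
\end{theorem}

Proposition~\ref{prop:factor} and Theorem~\ref{thm} are proved in Appendix~\ref{app}. Three features account for the brevity of the proof. First, all columns are handled by one inequality, so those with $t_l=0$ need no separate analysis. Second, every distribution we construct has moments exactly $(\bm\mu,\bm\Sigma)$. We therefore need neither convergence of random variables nor continuity of the bound in the moments, and a singular $\bm\Omega$ causes no difficulty. Third, recourse decisions are chosen at finitely many points only, so questions of measurable or square-integrable selection do not arise.

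\section{Example: Capacity for Two Demand Peaks}

Suppose that one capacity level, bought at unit cost, must cover demand in each of two periods. Thus $\mb A=(1,1)^T$, $b=1$ and $h(\mb z)=\max\{z_1,z_2\}$. Projecting onto $\mb V=(1,1)^T/\sqrt2$ replaces both demands by their average, so $H(\mb z)=-|z_1-z_2|/2$. Let $\mb q=(1,-1)^T$, $\bm\mu=\mb 0$ and $\bm\Sigma=\mb q\mb q^T$. The admissible random vectors are $\tz=\tilde\xi\mb q$ with $\E[\tilde\xi]=0$ and $\E[\tilde\xi^2]=1$. For all of them,
\[
-1\le\E[H(\tz)]=-\E|\tilde\xi|<0.
\]

The factor with columns $(1,\mb 0)$ and $(0,\mb q)$ has $\Phi=0$ for $f=H$. Discarding its second column would lose all of the variance. Rotating it by an angle $\theta\in(0,\pi/2)$ instead gives the columns $(\cos\theta,-\mb q\sin\theta)$ and $(\sin\theta,\mb q\cos\theta)$, that is,
\[
\tilde\xi=\begin{cases}-\tan\theta&\text{with probability }\cos^2\theta,\\ \phantom{-}\cot\theta&\text{with probability }\sin^2\theta.\end{cases}
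\]
The moments are exact for every $\theta$, and $\E[H(\tz)]=-\sin2\theta$. Letting $\theta\downarrow0$ gives $Z_C^+=0$, a value that no distribution attains. Taking $\theta=\pi/4$ gives $Z_P=\widehat Z_C^-=1$. The second program thus cannot be dropped, while its printed version has value $+\infty$.

\section{Conclusion}

The moment problem and the conic program have the same value because both reduce to maximizing $\sum_lt_lf(\mb z_l)$ over the factors of the moment matrix. This proves the overestimation bound of \cite{HM} as stated, together with a corrected underestimation bound.

The rotation relies on the support of the data being unrestricted, as it is in \cite{HM}. It can move atoms out of a prescribed set such as the nonnegative orthant of \cite{NTZ}, and extending the argument to that setting would require a different perturbation.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:factor}}

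Denote the supremum by $Z$. All expectations exist, because $|f(\mb z)|$ is at most a constant times $\|\mb z\|$. A distribution with masses $t_l^2$ at the points $\mb z_l/t_l$, where all $t_l>0$, has moments $(\bm\mu,\bm\Sigma)$ exactly when the columns $(t_l,\mb z_l)$ form a factor $\mb U$. In that case,
\begin{equation}\label{eq:atoms}
\E[f(\tz)]=\sum_lt_l^2f(\mb z_l/t_l)=\Phi(\mb U).
\end{equation}

\emph{Every factor has $\Phi(\mb U)\le Z$.}
The first row $\mb t^T$ of $\mb U$ is a nonnegative unit vector. For $\epsilon>0$, put $\mb t_\epsilon=(\mb t+\epsilon\mb 1)/\|\mb t+\epsilon\mb 1\|$. Let $\mb R_\epsilon$ be the rotation that carries $\mb t$ to $\mb t_\epsilon$ in the plane they span and fixes its orthogonal complement, with $\mb R_\epsilon=\mb I$ if $\mb t_\epsilon=\mb t$. Then $\mb U\mb R_\epsilon^T$ is a factor with positive first row $\mb t_\epsilon^T$, so $\Phi(\mb U\mb R_\epsilon^T)\le Z$ by \eqref{eq:atoms}. As $\epsilon\downarrow0$ we have $\mb R_\epsilon\to\mb I$, and continuity of $\Phi$ gives $\Phi(\mb U)\le Z$.

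\emph{Some factor has $\Phi(\mb U)\ge Z$.}
Recall that the mean of an integrable random vector $X$ lies in the convex hull of any set $S$ that contains $X$ almost surely. Indeed, take a counterexample $S$ whose affine hull has least dimension. Separation gives a nonconstant affine function $\ell$ on that hull with $\ell\ge0$ on $S$ and $\ell(\E[X])=0$. Then $\ell(X)=0$ almost surely, so $S\cap\{\ell=0\}$ is a counterexample of lower dimension.

Apply this to $X=(\tz,\tz\tz^T,f(\tz))$. By Carath\'eodory's theorem, any $\tz\sim(\bm\mu,\bm\Sigma)$ can be replaced by one with at most $N=n^2+n+2$ atoms, the same moments and the same value of $\E[f(\tz)]$. By \eqref{eq:atoms}, after padding with zero columns, this value is $\Phi(\mb U)$ for a factor with $N$ columns. These factors form a closed set on the sphere $\|\mb U\|_F^2=\operatorname{tr}\bm\Omega$. Hence $\Phi$ attains a maximum over them, and that maximum is at least $Z$. \qed

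\subsection{Proof of Theorem \ref{thm}}

Put $f(\mb z)=h(\mb F\mb z)-h(\mb G\mb z)$. By Proposition~\ref{prop:columns}, solving \eqref{eq:C} amounts to choosing a factor $\mb U$, and then vectors $\mb w_l\ge0$, $\mb y_l$ and $\mb s_l\ge0$ satisfying \eqref{eq:col}, so as to maximize
\[
\langle\mb F,\mb Y_w\rangle-\mb b^T\mb p_y=\sum_l\bigl(\mb w_l^T\mb F\mb z_l-t_l\,\mb b^T\mb y_l\bigr).
\]
Fix $\mb U$, and let $\hat{\mb y}_l$ and $\hat{\mb w}_l$ be primal and dual optimal in \eqref{eq:h} at the point $\mb F\mb z_l$. Every choice satisfying \eqref{eq:col} has
\[
\mb w_l^T\mb F\mb z_l\le\mb w_l^T\mb A\hat{\mb y}_l=t_l\,h(\mb F\mb z_l)
\qquad\text{and}\qquad
\mb b^T\mb y_l\ge h(\mb G\mb z_l).
\]
Both hold with equality for the admissible choice in which $\mb w_l=t_l\hat{\mb w}_l$, the vector $\mb y_l$ is primal optimal at $\mb G\mb z_l$, and $\mb s_l=\mb A\mb y_l-\mb G\mb z_l$. Since $t_l\ge0$, the best extension of $\mb U$ has value $\sum_lt_lf(\mb z_l)=\Phi(\mb U)$. Maximizing over $\mb U$ with Proposition~\ref{prop:factor} proves \eqref{eq:main} and attainment.

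Finally, the pairs $(\mb F,\mb G)=(\mb V\mb V^T,\mb I)$ and $(\mb I,\mb V\mb V^T)$ give $f=H$ and $f=-H$, and $|\E[H(\tz)]|=\max\{\E[H(\tz)],\E[-H(\tz)]\}$. \qed

\end{document}
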